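# The cost of each dropout time in multi-stage treatment regimes for survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast an optimal dynamic treatment regime can be learned from censored survival data when visit times are random. We assume Lipschitz survival curves, conditionally independent censoring that is $s$-Hölder in the patient's history, and density and positivity conditions. The law of the visit times need not be smooth. Suppose that, once the next visit has become possible, dropout can occur at $m$ known times. Then the minimax regret has exact order
$$n^{-1/(d_K+2)}+n^{-(m+1)/(d+2+md/s)},$$
where $d_K$ and $d$ are the dimensions of the history at the last and the second-to-last stage. For unrestricted dropout times, the second term becomes $n^{-s/d}\exp\{-\Theta(\sqrt{\log n})\}$. With scheduled visits, the second term is absent and censoring needs no smoothness. The results hold for both the truncated mean survival time and the survival probability at a fixed time.

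## 1 Introduction

Patients with a chronic disease return for treatment at times that reflect their health, and some drop out between visits. A dynamic treatment regime chooses a treatment at each visit from the history so far. To estimate a good regime, one must recover survival from records that end either with failure, with a visit, or with dropout.

Goldberg and Kosorok (2012) studied Q-learning for this problem under completely independent censoring. Cho, Holloway, Couper and Kosorok (2023) allowed censoring to depend on the history, and visit times to depend on the failure time. They assumed that the conditional curves of remaining life and of censoring are Lipschitz in the history, and they left the joint law of visit and failure times unmodelled. Their stated regret bound is at best $n^{-1/(2d_K+4)}$.

In a single stage, a local Kaplan–Meier estimator attains the regression rate however rough the censoring is. One might therefore hope to double the exponent of Cho et al. and also to remove their smoothness condition on censoring. Under the assumptions of Section 3.1, we show that the first improvement is possible and optimal, and that the second is impossible. We also find exactly how far the censoring condition can be relaxed.

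The answer depends on the number $m$ of times at which a patient can drop out after the next visit has become possible. In the least favourable models, any $m$ patients with nearly equal histories say nothing about which treatment is better, and information first appears in clusters of $m+1$. Table 1 summarizes the rates.

| Visits | Dropout times once a visit is possible | Term added to $n^{-1/(d_K+2)}$ |
|---|---|---|
| scheduled | unrestricted | none |
| random | none | none |
| random | $m$ | $n^{-(m+1)/(d+2+md/s)}$ |
| random | unrestricted | $n^{-s/d}\exp\{-\Theta(\sqrt{\log n})\}$ |

*Table 1. Minimax regret under the conditions of Theorems 1 and 2.*

The closest earlier result is that of Kennedy, Balakrishnan, Robins and Wasserman (2024), which builds on Robins et al. (2009). For a Lipschitz treatment effect and two rough nuisance functions of smoothness $s$ and $\beta$, their rate is $n^{-2/\{d+2+d/(s+\beta)\}}$. Hou and Li (2026) study the role of the design density in that problem, and Liu and Neykov (2026) study global losses. Our exponent for $m=1$ is the exponent of Kennedy et al. with $\beta=0$. To our knowledge, the exponents for $m\ge2$ are new. We also show that rates slower than theirs persist for small $\beta>0$.

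Several tools come from earlier work. Moment matching goes back at least to Lepski et al. (1999). Shen et al. (2020) combined it with clusters of close design points, and Gao and Han (2020) estimated treatment effects by retaining only close matches. Aronow and Lopatto (2026) obtained a factor $\exp(-c\sqrt{\log n})$ in a moment-matching lower bound for variance estimation under a rough design. Here the lower bounds come from a rational interpolation identity, and they use uniform covariates and randomized treatments.

Section 2 gives the notation and an estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary material.

## 2 The method

### 2.1 Data setup and notation

There are $n$ independent patients and $K\ge2$ stages, and observation ends at time $1$. At the start of stage $k$, covariates $Z_k\in[0,1]^{p_k}$ are recorded, with $p_1\ge1$. A treatment $A_k$ is then chosen from a finite set containing $0$ and $1$.

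Measured from the start of the stage, the times to failure, to the next visit and to dropout are $T_k$, $U_k$ and $C_k$, with $U_K=\infty$. Put
$$V_k=T_k\wedge U_k,\quad \gamma_k=1(T_k\le U_k),\quad X_k=V_k\wedge C_k,\quad \delta_k=1(V_k\le C_k).$$
Visits are separated by at least a known time $u_0\ge0$, so $U_k\ge u_0$.

Write $\bar a=(a_1,\ldots,a_k)$ for the treatments to date. The continuous part of the history is $x=(Z_1,V_1,\ldots,V_{k-1},Z_k)$, and the elapsed time is $B(x)=V_1+\cdots+V_{k-1}$. Thus $x$ lies in the polytope $\mathcal X_k$ given by $Z_j\in[0,1]^{p_j}$, $V_j\ge u_0$ and $B(x)\le1$. Its dimension is $d_k=p_1+\cdots+p_k+k-1$. We write $d=d_{K-1}$, so that $d_K\ge d+1$. The norm $\|\cdot\|$ is the maximum norm.

The value of a regime $\pi$ is $\mathcal V(\pi)=E^\pi f(T)$, where $T$ is the overall failure time. Either $f(t)=t\wedge1$, in which case we set $t_*=1$, or $f(t)=1(t>t_*)$ for a fixed $t_*<1$. We assume $(K-1)u_0<t_*$, so that the last treatment can matter.

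Let $S_k(t\mid x,\bar a)$ be the survival curve of remaining life when later treatments follow a fixed optimal regime. Let $Q_k(x,\bar a)$ be the corresponding conditional mean of $f(T)$. Finally, let
$$\bar G_k(t\mid x,\bar a)=\mathrm{pr}(C_k>t\mid C_k\ge u_0,x,\bar a).$$

We consider two dropout patterns for the stages $k<K$.

* For $m=0,1,2,\ldots$, the only finite values of $C_k$ in $[u_0,\infty)$ are known times $u_1<\cdots<u_m$, all greater than $u_0$, with $(K-2)u_0+u_m<t_*$.
* For $m=\infty$, the dropout times are unrestricted.

In both cases, dropout times before $u_0$ and at stage $K$ are unrestricted.

### 2.2 Overview of the method

Before time $u_0$, a patient who is alive is still in the current stage, and the Kaplan–Meier estimator applies. After $u_0$, a dropout is comparable only with patients who have not yet had their next visit.

For example, suppose that half of the patients visit at time $0.1$ and die at $0.4$, while the rest visit at $0.3$ and die at $0.6$. Let $C_1=0.2$ with probability $1/2$, independently, with no other dropout. The Kaplan–Meier estimator of remaining life at $0.5$ tends to $1/3$, whereas the truth is $1/2$. We therefore treat the two parts of a stage separately.

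Split the sample into $K$ equal parts and use part $k$ for stage $k$, in the order $k=K,\ldots,1$. Fix $k$ and $\bar a$, and drop them from the notation. If $k<K-1$, append independent uniform coordinates to $x$ so that it has dimension $d$. From a grid of cubes of side $h$, keep those contained in the history space. We compute one estimate per cube, and $\hat Q_k(x,\bar a)$ is the estimate from a nearest cube. The rule $\hat\pi_k$ maximizes $\hat Q_k$ over the current treatment.

For a cube $D$ with centre $x_D$, put $\tau_D=1-\max_D B$. Put $v_D=u_0\wedge\tau_D$ if $k<K$, and $v_D=\tau_D$ if $k=K$. Replace $V$ by $V\wedge\tau_D$, and redefine $X$ and $\delta$ accordingly. Define
$$Y=\begin{cases}f\{B(x)+V\},&\text{failure at }V<\tau_D,\\ \max_a\hat Q_{k+1}\{(x,V,Z_{k+1}),(\bar a,a)\},&\text{visit at }V<\tau_D,\\ 1,&V=\tau_D.\end{cases}$$
Then $Y\in[0,1]$, and $Y$ is observed when $\delta=1$. Let $\hat S$ be the Kaplan–Meier curve on $[0,v_D)$ of the patients in $D$. The estimate for the cube is
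$$\int_{[0,v_D)}f\{B(x_D)+t\}\,d(1-\hat S)(t)+\hat S(v_D-)\,\hat\theta. \tag{1}$$
If $v_D=\tau_D$, set $\hat\theta=1$. This covers stage $K$, where we take $h=n^{-1/(d_K+2)}$.

Otherwise, call a patient *eligible* if $X\ge u_0$. We form disjoint groups of eligible patients, using only their histories and labels. Patient $0$ of a group supplies the outcome, and the others supply a censoring weight. In the two constructions below, subscripts index patients within a group.

**Finitely many dropout times.** Replace $s$ by $\min\{s,d/(d+2)\}$, and take $h=n^{-(m+1)/(d+2+md/s)}$. Divide $D$ into subcubes of side $\ell\asymp h^{1/s}$. Each subcube with at least $m+1$ eligible patients supplies one group, labelled $0,\ldots,m$.

Patient $l$ accounts for the time $u_l$ through the observable indicators
$$R_l=1(X_l>u_l),\qquad R_l'=R_l+1(X_l=u_l,\ \delta_l=0).$$
Both are set to $1$ if $u_l\ge\tau_D$. Put
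$$\Omega=\prod_{l=1}^mR_l,\qquad \Psi=\delta_0Y_0\prod_{l\ge1:\,u_l<V_0}R_l'\prod_{l\ge1:\,u_l\ge V_0}R_l. \tag{2}$$

**Unrestricted dropout times.** Replace $s$ by $\min\{s,d/(d+3)\}$, and take
$$h=n^{-s/d}e^{-\sqrt{\log n}},\qquad M=\left\lceil\Big(\frac{\log n}{2d+6}\Big)^{1/2}\right\rceil,\qquad J=\lceil\log^2n\rceil.$$
Divide $D$ into subcubes of side $\ell'$, where $n\ell'^d\asymp\log^3n$. In each, mark a corner cube of side $\ell$, where $n\ell^d=e^{-M}$. A subcube supplies one group if it holds at least $J+1$ eligible patients, of whom at least $M+1$ are in the corner. Label the group $0,\ldots,J$, with patients $0,\ldots,M$ in the corner.

Count the dropouts that equal or exceed all earlier follow-up times in the list $1,\ldots,J$:
$$N_t=\#\Big\{1\le j\le J:\ X_j=t,\ \delta_j=0,\ X_i\le t\text{ for all }1\le i<j\Big\}.$$
Put
$$W(v)=\prod_{t<v}(1+N_t),\qquad \Omega=1,\qquad\Psi=\delta_0Y_0W(V_0). \tag{3}$$

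In both constructions, $\hat\theta=\min(1,\sum\Psi/\sum\Omega)$, with sums over the groups in $D$. Undefined estimates are set to zero.

## 3 Theoretical properties

### 3.1 Assumptions

Fix $0<s\le1$ and $\zeta\ge1$. The following are required for every $k$ and $\bar a$.

**Assumption 1** (Ignorable treatment and censoring). Treatment is drawn given the history. Given the history and treatment, $C_k$ is independent of $(V_k,\gamma_k,Z_{k+1})$. Under a regime $\pi$, the law of $Z_1$ and the conditional laws of $(V_k,\gamma_k,Z_{k+1})$ are unchanged, treatment is set by $\pi$, and there is no dropout.

**Assumption 2** (Density and positivity). On the event that stage $k$ is reached under observation with treatments $\bar a$, the history $x$ has a subdensity between $1/\zeta$ and $\zeta$ on $\mathcal X_k$. Also, $\mathrm{pr}\{X_k\ge1-B(x)\mid x,\bar a\}\ge1/\zeta$.

**Assumption 3** (Lipschitz survival). The function $S_k(t\mid x,\bar a)$ equals $1$ for $t\le0$ and is $\zeta$-Lipschitz in $(t,x)$ on $\{t\le1-B(x)\}$.

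**Assumption 4** (Hölder censoring). For $k<K$ and $t<1-\max\{B(x),B(x')\}$,
$$|\bar G_k(t\mid x,\bar a)-\bar G_k(t\mid x',\bar a)|\le\zeta\|x-x'\|^s.$$

The case $s=1$ corresponds to Cho et al. (2023), but our conditions are stronger in three respects. Censoring is independent of the whole stage outcome. Positivity concerns remaining in the stage, rather than remaining alive. Survival is Lipschitz in time as well as in history. These differences strengthen our lower bounds and restrict our upper bounds.

### 3.2 Minimax regret

Let
$$\mathcal R_n=\inf_{\hat\pi}\sup_P E_P\Big\{\sup_\pi\mathcal V(\pi)-\mathcal V(\hat\pi)\Big\},$$
where $P$ ranges over the models that satisfy Assumptions 1–4 and have the given dropout pattern. Throughout, $n$ is large, and $\zeta$ is at least a constant determined by the other fixed quantities. The letters $c$ and $L$ denote positive constants that do not depend on $n$ or $P$.

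**Theorem 1** (Minimax regret). *For finite $m$,*
$$\mathcal R_n\asymp n^{-1/(d_K+2)}+n^{-(m+1)/(d+2+md/s)}.$$
*For $m=\infty$,*
$$n^{-1/(d_K+2)}+n^{-s/d}e^{-L\sqrt{\log n}}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-1/(d_K+2)}+n^{-s/d}e^{-c\sqrt{\log n}}.$$
*The estimator of Section 2.2 attains the upper bounds. The lower bounds hold for sequentially randomized trials with independent uniform covariates.*

Comparing exponents gives the smoothness that censoring must have.

**Corollary 1.** *The regression rate $n^{-1/(d_K+2)}$ is attainable if and only if*
$$s\ge\frac{md}{(m+1)(d_K+2)-d-2}\quad(m<\infty),\qquad s\ge\frac d{d_K+2}\quad(m=\infty).$$
*In particular, it is the minimax rate when $s=1$.*

For illustration, take two stages, eight baseline covariates, no later covariates and $s=1/2$. For $m=0,1,2,5,\infty$, the regret exponents are $1/11$, $1/13$, $1/14$, $1/15$ and $1/16$.

The next result shows that random visit times cause the loss.

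**Theorem 2** (Scheduled and random visits). *Drop Assumption 4.*

*(a) Suppose that $U_k=u_0>0$ for $k<K$. Delete the constant visit times from $x$, so that $d_k=p_1+\cdots+p_k$. For $k<K$, replace the positivity condition by $\mathrm{pr}(X_k\ge u_0\mid x,\bar a)\ge1/\zeta$. Then $\mathcal R_n\asymp n^{-1/(d_K+2)}$ for every dropout pattern.*

*(b) With random visits and $m\ge1$, we have $\liminf_n\mathcal R_n>0$.*

Slow rates also occur when the visit law is continuous in the history, and when survival does not depend on the covariates.

**Theorem 3** (Smaller models). *Let $1\le m<\infty$.*

*(a) Let $0\le\beta\le s$. Require also that the conditional law of $(V_k,\gamma_k,Z_{k+1})$ be $\beta$-Hölder in $x$ in total variation, with constant $\zeta$. Then*
$$\mathcal R_n\gtrsim\max_{1\le j\le m}n^{-(j+1)/\{d+2+jd/(s+j\beta)\}}.$$

*(b) Let $K=2$ and $s<d/2$. Require instead that $S_1$ and $S_2$ do not depend on $x$. Then $\mathcal R_n\gtrsim n^{-(m+1)/(2+md/s)}$.*

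In part (a), the term $j=1$ is the rate of Kennedy et al. (2024), and it need not be the largest. For $d=8$, $s=0.4$ and $\beta=0.02$, the exponents for $j=1$ and $j=3$ are about $1/14.5$ and $1/15.5$. Part (b) includes Lipschitz censoring when $d\ge3$. In that case, even the choice between two fixed regimes in a randomized trial cannot be made with regret of order $n^{-1/2}$.

## 4 Discussion

Smooth survival curves do not imply smooth risk sets when patients can leave a stage by making a visit. Theorem 1 gives the price of leaving those risk sets unmodelled. Dropout before the earliest possible visit does not affect the rate. When censoring is sufficiently rough, each later dropout time lowers the exponent.

Three questions remain open. We have not identified the constant multiplying $\sqrt{\log n}$ in Theorem 1. We do not claim that Theorem 3(a) is sharp for $\beta>0$. Our estimator also needs $s$ to be known, and adaptation is not addressed. The estimator is designed to establish the rates, and we have not studied its finite-sample performance.

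## Supplementary material

### A The record weight

Record values occur according to the hazard of the underlying law (Shorrock, 1972). The weight (3) uses this idea to invert the censoring curve, although the patients' stage lengths may have unrelated laws.

**Lemma 1.** *Let $V_1,C_1,\ldots,V_J,C_J$ be independent and nonnegative, and let $C_j$ have survival function $G_j$. Fix $v>0$ and the survival function $G$ of a nonnegative variable. Suppose that $G(v-)\ge\kappa>0$ and $\mathrm{pr}(X_j\ge v)\ge\kappa$ for all $j$. Put $\Delta_j=\sup_{t<v}|G_j(t)-G(t)|$. There are constants $c$, $L$ and $\vartheta\in(0,1)$, depending only on $\kappa$, such that $\sum_j\Delta_j\le c$ implies*
$$|G(v-)EW(v)-1|\le L\Big(\sum_{j=1}^J\vartheta^j\Delta_j+\vartheta^J\Big),\qquad EW(v)^2\le L.$$

*Proof.* Replacing $V_j$ by $V_j\wedge v$ does not change $W(v)$, so assume $V_j\le v$. After $j$ patients, let $w_j=\max_{i\le j}X_i$, let $\nu_j$ be the number of them counted in $N_{w_j}$, and let $P_j=\prod_{t<w_j}(1+N_t)$. The state $(w_j,\nu_j,P_j)$ depends only on the first $j$ patients and starts at $(0,0,1)$.

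With $g=G(w_j)$ and $\bar g=G(w_j-)$, define
$$O_j=P_j(1+\nu_j),\qquad M_j=P_j(\nu_jg+\bar g),\qquad \Gamma_j=P_j^2(\nu_j^2g^3+2\nu_jg^2\bar g+\bar g^3).$$
Then $M_0=\Gamma_0=1$ and $W(v)=O_J$. Once $w_j=v$, we have $\nu_j=0$, the state no longer changes, and $M_j=G(v-)W(v)$. In all cases,
$$\kappa O_j\le M_j\le O_j,\qquad \kappa^3O_j^2\le\Gamma_j\le O_j^2.$$

Condition on the first $j$ patients and on $V_{j+1}=y$, and write $C=C_{j+1}$. If $y\le w_j$ or $C<w_j$, the state is unchanged. Otherwise it becomes
$$(w_j,\nu_j+1,P_j)\ \text{ if }C=w_j,\qquad (C,1,O_j)\ \text{ if }w_j<C<y,\qquad (y,0,O_j)\ \text{ if }C\ge y.$$

Suppose first that $C$ has survival function $G$, and let $y>w_j$. Write $G_-(t)=G(t-)$. Since $d(G^2)=(G+G_-)\,dG$,
$$E\{M_{j+1}1(C\ge w_j)\}=P_j\big[(\bar g-g)\{(\nu_j+1)g+\bar g\}+(\nu_j+1)g^2\big]=\bar gM_j.$$
Also $d(G^4)=(G^3+G^2G_-+GG_-^2+G_-^3)\,dG$, and this integrand is at least $G^3+2G^2G_-+G_-^3$. Hence
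$$\begin{aligned}E\{\Gamma_{j+1}1(C\ge w_j)\}&\le P_j^2\big[(\bar g-g)\{(\nu_j+1)^2g^3+2(\nu_j+1)g^2\bar g+\bar g^3\}+(\nu_j+1)^2g^4\big]\\&=\bar g\{\Gamma_j-P_j^2g(\bar g-g)^2\}\le\bar g\,\Gamma_j.\end{aligned}$$
As $\mathrm{pr}(C\ge w_j)=\bar g$, the conditional mean of $M_{j+1}$ is $M_j$, and that of $\Gamma_{j+1}$ is at most $\Gamma_j$.

As functions of $C$, the quantities $M_{j+1}$ and $\Gamma_{j+1}$ have total variation at most $LO_j$ and $LO_j^2$, and they are constant for $C\ge v$. Integration by parts therefore bounds the effect of replacing $G$ by the true $G_{j+1}$. With $E_j$ denoting expectation given the first $j$ patients,
$$|E_jM_{j+1}-M_j|\le L\Delta_{j+1}M_j1(w_j<v),\qquad E_j\Gamma_{j+1}\le(1+L\Delta_{j+1})\Gamma_j. \tag{4}$$
The second inequality gives $EW(v)^2\le L$.

If $w_j<v$, then with conditional probability at least $\kappa$ we have $w_{j+1}=v$ and $M_{j+1}=O_jG(v-)\ge\kappa M_j$. Thus $\mu_j=E\{M_j1(w_j<v)\}$ satisfies
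$$\mu_{j+1}\le(1+L\Delta_{j+1}-\kappa^2)\mu_j.$$
For small $c$, this gives $\mu_j\le\vartheta^j$ with $\vartheta=1-\kappa^2/2$. Summing the first inequality in (4) yields $|EM_J-1|\le L\sum_j\vartheta^j\Delta_j$. Finally, $E|G(v-)W(v)-M_J|\le\mu_J/\kappa$. ∎

### B Proof of the upper bounds

Let $e_k=\sup_{x,\bar a}E|\hat Q_k(x,\bar a)-Q_k(x,\bar a)|$ and $e_{K+1}=0$. By telescoping, the regret is the sum over stages of the expectation, under $\hat\pi$, of $\max_aQ_k$ minus $Q_k$ at the chosen treatment (Murphy, 2005). Each such difference is at most $2\sum_a|\hat Q_k-Q_k|$. The law of the history under $\hat\pi$ is dominated by the sum of its laws under the finitely many fixed treatment sequences. Hence the expected regret is at most $L\sum_ke_k$.

We show that $e_k\le Le_{k+1}$ plus a term of the required order. Assumption 3 makes $Q_k$ Lipschitz. The history space is a convex body, so each of its points is within $Lh$ of a retained cube. It therefore suffices to bound the error of (1) as an estimate of $Q_k(x_D)$.

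**The early part of a stage.** Let $Y^*$ be $Y$ with $Q_{k+1}$ in place of $\hat Q_{k+1}$, and put $\theta^*(x)=E(Y^*\mid V\ge v_D,x)$. A patient with $V=\tau_D$ survives to time $1-Lh$, so has a true reward within $Lh$ of $1$. No visit occurs before $v_D$. Thus, for $x\in D$,
$$Q_k(x)=\int_{[0,v_D)}f\{B(x)+t\}\,d(1-S_k)(t\mid x)+S_k(v_D\mid x)\theta^*(x)+O(h). \tag{5}$$
The left side, the integral and $S_k(v_D\mid x)$ each vary by $O(h)$ over $D$, and $S_k(v_D\mid x)\ge1/\zeta$. So $\theta^*$ also varies by $O(h)$.

Let $G(\cdot\mid x)$ be the survival function of $C_k$. For $t<v_D$, the Kaplan–Meier curve is computed from empirical versions of
$$E\int_0^tG(v-\mid x)\,d(1-S_k)(v\mid x)\quad\text{and}\quad E\{G(t-\mid x)S_k(t\mid x)\},$$
where $E$ averages over histories in $D$. Replacing $S_k(\cdot\mid x)$ by $S_k(\cdot\mid x_D)$ changes both functions by $O(h)$, by integration by parts and the monotonicity of $G$. The resulting functions belong to an independent censoring model with survival curve $S_k(\cdot\mid x_D)$.

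The product-limit map is Lipschitz in the supremum norm when the at-risk function is bounded away from zero. This follows from integration by parts and Duhamel's identity (Gill and Johansen, 1990). For each of our choices of $h$, the expected number of patients in $D$ is at least $ch^{-2}$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives
$$E\sup_{t<v_D}|\hat S(t)-S_k(t\mid x_D)|\le Lh.$$
By (5), the expected error of (1) is at most $Lh+E|\hat\theta-\theta^*(x_D)|$. If $v_D=\tau_D$, the second term is zero. In particular, $e_K\le Ln^{-1/(d_K+2)}$.

**The late part of a stage.** Now let $v_D=u_0<\tau_D$. The histories of eligible patients have a subdensity between $\zeta^{-2}$ and $\zeta$. Condition on $\hat Q_{k+1}$, on who is eligible and on their histories. The eligible patients are then independent. Each has $C$ independent of $(V,Y)$, has censoring curve $\bar G_k(\cdot\mid x)$, and satisfies $\mathrm{pr}(X=\tau_D)\ge1/\zeta$.

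Let $\theta(x)$ be the conditional mean of $Y$ for such a patient. For every $x\in D$,
$$E|\theta(x)-\theta^*(x_D)|\le L(e_{k+1}+h). \tag{6}$$
By sample splitting, (6) also holds at the history $x_0$ of patient $0$ in any group.

We verify below that, conditionally, each group satisfies
$$E\Psi=\{\theta(x_0)+O(b_n)\}E\Omega,\qquad E\Omega\ge c,\qquad E\Psi^2\le L, \tag{7}$$
for a suitable $b_n$. We also verify that the number $N$ of groups has $EN\ge ch^{-2}$.

These facts suffice. Increasing functions of disjoint sets of multinomial counts are negatively correlated (Joag-Dev and Proschan, 1983), so $\mathrm{var}(N)\le EN$. Apply Chebyshev's inequality first to $N$ and then to $\sum\Omega$. Outside an event of probability $O(h^2)$, we obtain $N\ge ch^{-2}$ and $\sum\Omega\ge cN$. The sum $\sum\{\Psi-\theta^*(x_D)\Omega\}$ has conditional variance $O(N)$, and (6) and (7) control its conditional mean. Hence
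$$E|\hat\theta-\theta^*(x_D)|\le L(e_{k+1}+h+b_n). \tag{8}$$

**Finite $m$.** For $u_l<\tau_D$, put $g_l(x)=\bar G_k(u_l\mid x)/\bar G_k(u_l-\mid x)$. Then $ER_l=g_l(x_l)ER_l'$, whatever the law of $V_l$. Independence in (2) gives
$$E\Psi=E\Omega\cdot E\Big\{Y_0\prod_{l\ge1:\,u_l<V_0}\frac{g_l(x_0)}{g_l(x_l)}\Big\}.$$
Each ratio is $1+O(\ell^s)$, and $E\Omega\ge\zeta^{-m}$. So (7) holds with $b_n=\ell^s\asymp h$.

Since $s\le d/(d+2)$, we have $n\ell^d=O(1)$. Each subcube then supplies a group with probability at least $c(n\ell^d)^{m+1}$, and
$$EN\ge c\,nh^d(n\ell^d)^m\asymp n^{m+1}h^{d+md/s}=h^{-2}.$$

**Unrestricted dropout.** Condition further on $(V_0,Y_0)$, and apply Lemma 1 with $v=V_0$ and $G=\bar G_k(\cdot\mid x_0)$; the case $V_0=0$ is trivial. We have $\Delta_j\le\zeta\ell^s$ for $j\le M$, and $\Delta_j\le\zeta\ell'^s$ for all $j$. In particular, $\sum_j\Delta_j\to0$. Since $E(\delta_0\mid V_0,Y_0)=G(V_0-)$, condition (7) holds with
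$$b_n=\ell^s+\vartheta^M\ell'^s+\vartheta^J\le Ln^{-s/d}e^{-c\sqrt{\log n}}.$$

A corner contains at least $M+1$ eligible patients with probability at least
$$\{ce^{-M}/(M+1)\}^{M+1}=n^{-1/(2d+6)-o(1)}.$$
A subcube contains at most $J$ eligible patients with probability at most $e^{-c\log^3n}$. There are $n^{1-s-o(1)}$ subcubes, so $EN\ge n^{1-s-1/(2d+6)-o(1)}$. This exceeds $h^{-2}$, because $s\le d/(d+3)$ implies $1-s-2s/d\ge1/(d+3)$.

**Conclusion.** Backward induction with (8) proves the upper bounds of Theorem 1. If $s$ was reduced in Section 2.2, the resulting term is $O(n^{-1/(d+3)})$, which is absorbed by $n^{-1/(d_K+2)}$.

With scheduled visits, every eligible patient has $V=u_0$ and is uncensored. The argument for $m=0$ applies and uses positivity only at $u_0$. This proves the upper bound in Theorem 2(a). ∎

### C A rational interpolation lemma

**Lemma 2.** *Fix $\Lambda\ge2$. For $m\ge1$ and $0<\rho\le1$, put $\lambda_l=\Lambda+l/m$. There is a constant $L_0$, depending only on $\Lambda$, for which the following holds with $A=(L_0/\rho)^m$. There are real $A$-Lipschitz functions $\alpha_0,\ldots,\alpha_m$ on $[-1/A,1/A]$, vanishing at $0$, such that*
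$$\{1+\alpha_0(y)\}\prod_{l=1}^m\frac{\lambda_l+\rho i/m+\alpha_l(y)}{\lambda_l+\rho i/m}=\exp\{(-1)^iy\},\qquad i=0,\ldots,m. \tag{9}$$

*Proof.* Let $R(z)=\prod_{l=1}^m(\lambda_l+z)$. Let $R^*$ be the polynomial of degree at most $m$ that equals $(-1)^iR$ at $\rho i/m$. The denominators in Lagrange's formula have absolute value
$$(\rho/m)^m\,i!\,(m-i)!\ge\{\rho/(2e)\}^m.$$
Thus the leading coefficient of $R^*$, and its values on $|z|\le\Lambda+2$, are bounded by $A_1=(L/\rho)^m$.

The circles $|z+\lambda_l|=1/(3m)$ bound disjoint discs. On each circle, $|R(z)|\ge(3m)^{-m}(m-1)!\ge c^m$. Let $y$ be complex with $|y|\le y_0=c^m/(4A_1)$. By Rouché's theorem,
$$R_y=R\cosh y+R^*\sinh y$$
has exactly one zero in each disc, and these are all its zeros. Write them as $-\lambda_l-\alpha_l(y)$. They are simple, so they are analytic in $y$. By uniqueness, they are real when $y$ is real.

Let $1+\alpha_0(y)$ be the leading coefficient of $R_y$. All the $\alpha_l$ vanish at $0$ and are bounded by an absolute constant. Cauchy's estimate bounds their derivatives by $L/y_0$ on $|y|\le y_0/2$, which gives the Lipschitz claim for large $L_0$. At $z=\rho i/m$ we have $R_y/R=\exp\{(-1)^iy\}$, which is (9). ∎

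### D Proof of the lower bounds

In every model below, the covariates are independent and uniform, and treatments are uniformly randomized. Call a stage *inactive* if it has no failure and no dropout and, when $k<K$, its visit time is uniform on $(u_0,2)$.

In Steps 1–4, $m\ge1$ is finite and every stage except $K-1$ is inactive. The dropout times are either a fixed grid or
$$u_l=u_0+c_0(1+l/m),\qquad l=1,\ldots,m, \tag{10}$$
where $c_0>0$ is a small constant. For the grid (10), the constants do not depend on $m$, except in the verification of the extra condition of Theorem 3(a).

**Step 1: a finite-dimensional model.** Take numbers
$$1=r_0>q_1>r_1>\cdots>q_m>r_m>b>0,$$
which may depend on the history and treatment. We prescribe the observed outcome of stage $K-1$, before truncation at the end of the study, as follows.

| Category | Probability |
|---|---|
| visit, uniform on $(u_l,u_{l+1})$, for $0\le l<m$ | $r_l-q_{l+1}$ |
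| dropout at $u_l$, for $1\le l\le m$ | $q_l-r_l$ |
| failure, uniform on $(u_m,2)$ | $b$ |
| visit, uniform on $(u_m,2)$ | $r_m-b$ |

This law arises from independent censoring. Let $C$ take values in $\{u_1,\ldots,u_m,\infty\}$, with $\bar G(u_l)=\prod_{i=1}^lr_i/q_i$. Divide each visit or failure probability by the value of $\bar G$ on its interval. The results sum to $1$, because $q_{l+1}/\bar G(u_l)=r_{l+1}/\bar G(u_{l+1})$. They define the uncensored law.

The uncensored failure probability and the survival curve are
$$\theta=b\prod_{l=1}^m\frac{q_l}{r_l},\qquad S_{K-1}(t)=1-\theta\,\frac{(t-u_m)_+}{2-u_m}\quad(t\le1). \tag{11}$$
The whole survival curve thus depends only on $\theta$, and an optimal regime minimizes $\theta$. Since $(K-2)u_0+u_m<t_*$, there is a fixed cube $D_0\subset\mathcal X_{K-1}$ on which differences in $Q_{K-1}$ between treatments are at least $c$ times the differences in $\theta$, in absolute value.

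**Step 2: the priors.** Let $0<\ell\le\varepsilon$. Pack $D_0$ with order $\varepsilon^{-d}$ cubes $D$ of side $8\varepsilon$. For signs $\sigma=(\sigma_D)$, put
$$w_\sigma(x)=\sum_D\sigma_D\min\{\varepsilon,(2\varepsilon-\|x-x_D\|)_+\}.$$
For $\nu\in\ell\mathbb Z^d$, define
$$\varphi_\nu(x)=\prod_{i=1}^d(1-|x_i-\nu_i|/\ell)_+,\qquad \psi_\nu(x)=\min\{1,(2-\|x-\nu\|/\ell)_+\}.$$
The $\varphi_\nu$ sum to $1$, and $\psi_\nu=1$ on the support of $\varphi_\nu$. At most $4^d$ of the $\psi_\nu(x)$ are nonzero at any $x$. The support of each $\varphi_\nu$ meets at most one bump of $w_\sigma$.

Let the $I_\nu$ be independent binomial $(m,1/2)$ variables, and put
$$z_\nu=\rho I_\nu/m,\qquad \chi_\nu=(-1)^{I_\nu},\qquad y_\nu(x)=\chi_\nu\varphi_\nu(x)w_\sigma(x).$$
An $m$th difference annihilates polynomials of degree less than $m$, so
$$E(\chi_\nu z_\nu^j)=0,\qquad 0\le j<m. \tag{12}$$

For treatments other than $1$, use the constants
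$$\bar q_l=\frac12-\frac{2l-1}{8m},\qquad\bar r_l=\frac12-\frac l{4m},\qquad\bar b=\frac18\qquad(1\le l\le m).$$
They give a failure probability $\bar\theta\in[1/8,1/4]$. For treatment $1$, use
$$r_l=\bar r_l\prod_\nu\Big(1+\frac{\psi_\nu z_\nu}{\lambda_l}\Big),\quad q_l=\bar q_l\prod_\nu\Big(1+\frac{\psi_\nu z_\nu+\alpha_l(y_\nu)}{\lambda_l}\Big),\quad b=\bar b\prod_\nu\{1+\alpha_0(y_\nu)\}. \tag{13}$$
By (9), node $\nu$ multiplies $\theta$ by $\exp(\chi_\nu y_\nu)=\exp(\varphi_\nu w_\sigma)$. Therefore, for every realization of the $I_\nu$,
$$\theta(x,1)=\bar\theta\exp\{w_\sigma(x)\}. \tag{14}$$

**Step 3: the assumptions hold.** Put $\eta=A\varepsilon$, so that $|\alpha_l(y_\nu)|\le\eta$. Suppose that $m\eta$ is at most a small constant. The products $\Pi_l=\prod_\nu(1+\psi_\nu z_\nu/\lambda_l)$ satisfy
$$\Pi_l=1+O(1/\Lambda),\qquad \Pi_l-\Pi_{l+1}=O\{1/(m\Lambda^2)\}.$$
Fix $\Lambda$ large, depending only on $d$. Then $1-q_1$, $b$ and $r_m-b$ are of order $1$, and every other category has probability of order $1/m$.

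The model is therefore well defined. The observed visit time has a density bounded above and below, and $\mathrm{pr}(X_{K-1}\ge1\mid x,\bar a)\ge r_m/2$. So Assumptions 1 and 2 hold.

By (11) and (14), $S_{K-1}$ is Lipschitz. Each earlier curve is the average of $\max_aS_{k+1}(t-U_k\mid\cdot)$ over the fixed law of $(U_k,Z_{k+1})$, so it is also Lipschitz. As $S_K\equiv1$, Assumption 3 holds.

Up to a constant, $-\log\bar G(u_l\mid x)$ under treatment $1$ equals
$$\sum_{i=1}^l\sum_\nu\log\Big\{1+\frac{\alpha_i(y_\nu(x))}{\lambda_i+z_\nu}\Big\}.$$
Each $y_\nu$ is bounded by $\varepsilon$ and is $L\varepsilon/\ell$-Lipschitz. Between $x$ and $x'$, the sum thus changes by at most $Lm\eta\min(1,\|x-x'\|/\ell)$. Assumption 4 holds if $m\eta=\ell^s$, that is, if
$$\varepsilon=\frac{\ell^s\rho^m}{mL_0^m}. \tag{15}$$

For Theorem 3(a), fix $m$ and take $\rho=\ell^\beta$. Each quantity in (13) changes by at most $L(\rho+\eta)\min(1,\|x-x'\|/\ell)$. Under (15) and $\beta\le s$, this is at most $L\|x-x'\|^\beta$. The uncensored stage law is then $\beta$-Hölder in total variation.

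**Step 4: the mixtures are close.** Let $\mathbb P_\sigma$ be the law of the sample, averaged over the $I_\nu$. Suppose that $\sigma$ and $\sigma'$ differ only at $D$, and write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We claim that, if $m^2n\ell^d$ is sufficiently small,
$$\mathsf H^2(\mathbb P_\sigma,\mathbb P_{\sigma'})\le(Lm^2)^{m+1}\,n\varepsilon^{d+2}(n\ell^d)^m. \tag{16}$$

Condition on all data up to the treatment at stage $K-1$. Their law does not depend on $\sigma$ or on the $I_\nu$. The remaining data can be generated from the categories of Step 1 without knowing these parameters, so it suffices to compare the laws of the categories.

Among patients given treatment $1$ at this stage, join two if their histories are within $4\ell$. Different connected components involve disjoint sets of $I_\nu$, so they are independent. Only components with a patient in $D$ are affected by $\sigma_D$.

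Fix such a component, of size $N$, and a vector of categories for it. Changing $\sigma_D$ reverses the sign of $y_\nu$ for at most $2^dN$ nodes that matter to the component. Reverse these signs one at a time.

For one node, hold all other nodes fixed. The likelihood before and after the reversal is $F(z_\nu,\chi_\nu)$ and $F(z_\nu,-\chi_\nu)$, where, by (13),
$$F(z,t)=\prod_{i=1}^N\{f_i(t)+g_iz\},\qquad |f_i|,|g_i|\le L,\qquad|f_i(1)-f_i(-1)|\le L\eta.$$
The slopes $g_i$ do not depend on $t$. Hence $F(z,1)-F(z,-1)$ has degree at most $N-1$, and the absolute values of its coefficients sum to at most $L^N\eta$. The change in the averaged likelihood is
$$E\big[\chi_\nu\{F(z_\nu,1)-F(z_\nu,-1)\}\big].$$
By (12), this is zero if $N\le m$. If $N>m$, only powers of $z_\nu$ of degree at least $m$ contribute, so its absolute value is at most $L^N\eta\rho^m=L^NL_0^m\varepsilon$.

There are $(2m+2)^N$ category vectors, each of probability at least $(c/m)^N$. Summing over the reversed nodes and using $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$, the squared Hellinger distance for the component is at most $(Lm^2)^N\varepsilon^2\,1(N>m)$.

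Every component has a spanning tree. By Cayley's formula, the expected number of components of size $N$ with a patient in $D$ is at most
$$Ln\varepsilon^d\binom{n-1}{N-1}N^{N-2}(L\ell^d)^{N-1}\le Ln\varepsilon^d(Ln\ell^d)^{N-1},$$
after enlarging $L$. Squared Hellinger distance is subadditive over independent components. Summing the resulting geometric series over $N\ge m+1$ proves (16).

We now apply Assouad's argument (Tsybakov, 2009). Suppose that the right side of (16) is at most $1/4$. The two error probabilities of any test of $\mathbb P_\sigma$ against $\mathbb P_{\sigma'}$ then sum to at least $1/2$.

Since the earlier stages are inactive, any regime determines its treatment at stage $K-1$ as a function of $x$, and $x$ has a constant subdensity that does not depend on the regime. For $\|x-x_D\|\le\varepsilon$, the decision whether to give treatment $1$ is a test of $\sigma_D$. By (14), an error costs at least $c\varepsilon$. Averaging over $\sigma$, integrating over these $x$ and summing over $D$ gives
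$$\mathcal R_n\ge c\varepsilon. \tag{17}$$

**Step 5: the last stage.** Now make every stage before $K$ inactive. At stage $K$ let there be no dropout. Let failure be uniform on $(0,2)$ with probability $\theta$, and otherwise never occur. Take $\theta=e^{w_\sigma(x)}/4$ under treatment $1$ and $\theta=1/4$ otherwise, with the bumps placed in a cube of $\mathcal X_K$ on which $B(x)\le t_*-c$.

These models satisfy Assumptions 1–4 and the extra condition of Theorem 3(a). Neighbouring sign vectors give $\mathsf H^2\le Ln\varepsilon^{d_K+2}$. The argument for (17) yields
$$\mathcal R_n\gtrsim n^{-1/(d_K+2)}. \tag{18}$$
The same construction works with scheduled visits, which completes Theorem 2(a). It also completes Theorem 1 for $m=0$.

**Step 6: the choice of parameters.**

*Theorem 3(a), and Theorem 1 for finite $m$.* Use only the first $j$ dropout times, so that $j$ takes the place of $m$ in Steps 1–4. Put $s_j=s+j\beta$. If $s_j\ge d/(d+2)$, the claimed term is at most $n^{-1/(d+2)}$, and the bound follows from (18).

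Otherwise take $\rho=\ell^\beta$ and impose (15), so that $\varepsilon\asymp\ell^{s_j}$. Choose
$$\varepsilon=c\,n^{-(j+1)/(d+2+jd/s_j)}.$$
Then $\ell\le\varepsilon$, $j\eta\to0$ and $n\ell^d\to0$. For small $c$, the right side of (16) is at most $1/4$, so (17) applies. The case $\beta=0$ imposes no extra condition. Together with (18), it gives the lower bound in Theorem 1.

*Theorem 1 for unrestricted dropout.* If $s=1$, bound (18) suffices. If $s<1$, use the grid (10) with
$$m=\lceil\sqrt{\log n}\rceil,\qquad\rho=1,\qquad n\ell^d=e^{-2m}.$$
Equation (15) gives $\varepsilon\ge n^{-s/d}e^{-L\sqrt{\log n}}\ge\ell$, and $m\eta=\ell^s\to0$. The right side of (16) is at most $n(Lm^2)^{m+1}e^{-2m^2}$, which tends to zero. Apply (17) and (18).

*Theorem 2(b).* Use one dropout time and $\rho=1$. Relation (15) is not needed, since Assumption 4 has been dropped. Fix a small $\varepsilon>0$ and take $\ell=n^{-3}$. The right side of (16) tends to zero, so (17) bounds $\mathcal R_n$ away from zero.

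*Theorem 3(b).* Take $\rho=1$, impose (15), and replace $w_\sigma$ by the constant $\sigma\varepsilon$ for a single sign $\sigma$. By (11) and (14), $S_1$ does not depend on $x$, and $S_2\equiv1$. Step 3 holds without the condition $\ell\le\varepsilon$.

All components now count in Step 4, so (16) becomes $\mathsf H^2\le Ln\varepsilon^2(n\ell^d)^m$. Take $\varepsilon=c\,n^{-(m+1)/(2+md/s)}$. Since $s<d/2$, we have $n\ell^d\to0$, and $\mathsf H^2\le1/4$ for small $c$. The first-stage decision at each $x$ is a test of $\sigma$, which gives (17). ∎
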